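# Solving Zero-Sum Extensive-Form Games at a Cost Set by the Size of Near-Equilibrium Play

Claude

*Autonomous unpublished manuscript*

## Abstract

In games with many player actions, good strategies use only a small part of the game tree. Average Strategy Sampling exploits this in practice, but its guarantee shows no saving. We prove that such a saving is possible at the accelerated rate $1/\varepsilon$. Define the effective size of a strategy profile as $(\sum_h\sqrt{\pi(h)})^2$, where $\pi(h)$ is the probability of history $h$. We give a randomized algorithm that finds an $\varepsilon$-Nash equilibrium of any explicitly given two-player zero-sum game with perfect recall, $N$ histories, depth $d$ and unit utility range, using

$$\tilde O\Big(dN+\max_{\varepsilon\le\eta\le1}\sqrt{N_\eta n_\eta}\,/\eta\Big)$$

expected operations on real numbers. Here $N_\eta$ is the largest effective size of an $\eta$-equilibrium plus $\eta dN$, and $n_\eta$ is the analogous count of player actions. The algorithm is not told which actions matter, and the equilibrium need not be unique. As a consequence, a history containing an action with equilibrium gap $\delta$ adds only $\tilde O(d/(\delta+\varepsilon))$ to the time bound.

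## 1 Introduction

Extensive-form games model sequential decisions under imperfect information. Large two-player zero-sum games are commonly solved with Counterfactual Regret Minimization (CFR) [22] or its Monte Carlo variants (MCCFR) [17]. When players have many actions, much of this work is spent on lines of play that no good strategy follows.

Gibson, Burch, Lanctot and Szafron [11] showed that a player's regret depends only on the information sets that a best response plays to reach. This led them to Average Strategy Sampling (AS), which concentrates its samples on the actions favoured by the average strategy. AS is faster than earlier schemes in no-limit poker and Bluff. However, its regret bound is inversely proportional to the smallest sampling probability, so concentrating the samples weakens the guarantee. Their work raises a basic question: can the cost of an accurate solution be governed by the part of the tree that good strategies use?

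Our main contribution is a positive answer. The obstacle is that poor actions cannot simply be deleted. We do not know them in advance, and they remain poor only while the opponent's strategy keeps punishing them. Our algorithm, Square-Root Sampling (SRS), keeps every action and works in phases that each halve the error. In each phase it rescales the game around an average of recent solutions, with weights proportional to the square roots of the probabilities of play. Apart from a term $\tilde O(dN)$, its running time depends on the effective size of near-equilibrium play.

## 2 Background

We consider a finite two-player zero-sum game with perfect recall. It has $N$ histories, a set $Z$ of terminal histories, and at most $d$ moves on any play. Player 1 maximizes a utility $u(h)$, $h\in Z$, which we shift and scale to lie in $[1,2]$. Without loss of generality, all chance probabilities are positive, and the game opens with one forced move by player 1 followed by one by player 2.

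A *sequence* is a pair $s=(I,a)$ of an information set and an action $a\in A(I)$. The two players have $n$ sequences in total. We write:

- $\mathrm{par}(I)$ for the acting player's last sequence before $I$;
- $\mathrm{ch}(s)$ for the information sets $I$ with $\mathrm{par}(I)=s$;
- $s_1(h),s_2(h)$ for the players' last sequences in $h$;
- $d_I\in\{1,\dots,d\}$ for the number of that player's decisions up to and including $I$.

Under a profile $\sigma$, let $\pi^\sigma(h)$, $\pi^\sigma(I)$ and $\pi^\sigma(s)$ be the probabilities that $h$ occurs, that $I$ is reached and that $s$ is played. Let $\pi_c(h)$ be chance's contribution to $\pi^\sigma(h)$. Let $\pi^\sigma_-(I)$ be the probability of reaching $I$ when its owner plays to reach it.

In sequence form [16], a strategy is a vector $x\ge0$ with $\sum_a x_{Ia}=x_{\mathrm{par}(I)}$, where $x_{\mathrm{par}(I)}$ means $1$ at the player's first information set. The expected utility is $x^\top Qy$, where each $h\in Z$ adds $\pi_c(h)u(h)$ to the entry $Q_{s_1(h)s_2(h)}$. For $\sigma=(x,y)$, let

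$$\mathrm{gap}(\sigma)=\max_{x'}x'^\top Qy-\min_{y'}x^\top Qy'\in[0,1].$$

This is twice the exploitability. We call $\sigma$ an *$\varepsilon$-equilibrium* if $\mathrm{gap}(\sigma)\le\varepsilon$; such a profile is an $\varepsilon$-Nash equilibrium.

Time counts exact operations on real numbers, including $\exp$, $\ln$ and drawing a uniform random number. The notation $\tilde O$ hides powers of $\log N$ and $\log(1/\varepsilon)$.

Sampling methods find an $\varepsilon$-equilibrium from $\tilde O(\mathrm{poly}(d)\,n/\varepsilon^2)$ plays [1, 10], extending a classical result for matrix games [12]. First-order methods take $\tilde O(N\ln|\mathcal V|/\varepsilon)$ time, where $\mathcal V$ is the set of reduced pure strategies [7, 9]. The factor $\ln|\mathcal V|$ can be polynomial in $N$. For matrix games, variance reduction combines the advantages of the two approaches.

**Theorem 1 (Carmon et al. [3])** *A matrix game with $N$ bounded entries and $n$ actions can be solved to expected gap $\varepsilon$ in time $\tilde O(N+\sqrt{Nn}/\varepsilon)$.*

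Later work adapts this bound to the numerical sparsity of the matrix [4]. The number of matrix-vector products can be lowered to $\tilde O(\varepsilon^{-2/3})$, but this is not accompanied by an improved running time [14]. None of these bounds improves when equilibrium play is concentrated.

The closest results that do reflect concentration are of two kinds. Best-response pruning [2] gives asymptotic savings for CFR on actions that are not best responses to any equilibrium. Gap-dependent bounds are known for matrix games with noisy payoffs [13, 19], where mixed equilibria generally lead to a $1/\varepsilon^2$ rate.

## 3 New Running Time Bounds

Define the *effective numbers of histories and sequences* of a profile by

$$N(\sigma)=\Big(\sum_h\sqrt{\pi^\sigma(h)}\Big)^2,\qquad n(\sigma)=\Big(\sum_s\sqrt{\pi^\sigma(s)}\Big)^2 .$$

If $\sigma$ reaches only $N'$ histories, then $N(\sigma)\le(d+1)N'$ by Cauchy–Schwarz. Rarely reached histories count for less. For $\eta\in(0,1]$, let

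$$N_\eta=\eta dN+\max_{\mathrm{gap}(\sigma)\le\eta}N(\sigma),\qquad n_\eta=\eta dn+\max_{\mathrm{gap}(\sigma)\le\eta}n(\sigma).$$

**Theorem 2** *Given a game as in Section 2 and $\varepsilon\in(0,1]$, SRS returns an $\varepsilon$-equilibrium with probability one. It uses $O(N)$ memory and expected time*

$$O\left(\Big(dN+\max_{\varepsilon\le\eta\le1}\frac{\sqrt{N_\eta n_\eta}}{\eta}\Big)\log^4N\,\log\frac8\varepsilon\right).$$

Complete proofs follow the references. Since $N_\eta=O(dN)$ and $n_\eta=O(dn)$, the bound never exceeds that of Theorem 1 by more than a factor $\tilde O(d)$. It is much smaller when near-equilibrium play is concentrated.

The maxima in Theorem 2 can be bounded using any single equilibrium $\sigma^*$. Let $v^*(I,a)$ be the acting player's counterfactual value against $\sigma^*$ for taking $a$ at $I$ and continuing optimally. Define the *equilibrium gap* of the action as

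$$\delta(I,a)=\frac{\max_{a'}v^*(I,a')-v^*(I,a)}{\max_\sigma\pi^\sigma_-(I)}\in[0,1].$$

Let $\delta(h)$ be the largest gap of a player action in $h$, or $0$ if there is none. For $s=(I,a)$, let $\bar\delta(s)=\min_{h\in I}\delta(ha)$.

**Theorem 3** *For every equilibrium $\sigma^*$, the expected time of SRS is*

$$\tilde O\left(dN+d\sqrt{\sum_h\frac1{\delta(h)+\varepsilon}\cdot\sum_s\frac1{\bar\delta(s)+\varepsilon}}\right)\le\tilde O\left(d\sum_h\frac1{\delta(h)+\varepsilon}\right).$$

Thus one poor action by either player discounts the whole subtree below it. Once $\varepsilon$ falls below that action's gap, the subtree's contribution to the right-hand side grows only logarithmically.

## 4 Square-Root Sampling

**The sequence-form system.** SRS works with the primal and dual sequence-form linear programs together [16]. Let $z=(x,v,y,w)$. The vectors $x,y$ are indexed by the sequences of players 1 and 2, and $v,w$ by their information sets. For $s=(I,a)$ of player 1 and $s'=(J,a)$ of player 2, define

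$$
\begin{aligned}
F_{x_s}&=v_I-\sum_{I'\in\mathrm{ch}(s)}v_{I'}-(Qy)_s, &\qquad F_{v_I}&=x_{\mathrm{par}(I)}-\sum_ax_{Ia},\\
F_{y_{s'}}&=(Q^\top x)_{s'}+\sum_{J'\in\mathrm{ch}(s')}w_{J'}-w_J, & F_{w_J}&=\sum_ay_{Ja}-y_{\mathrm{par}(J)}.
\end{aligned}
$$

Then $F(z)=Mz+b$ with $M$ skew-symmetric. Call $z$ *feasible* if $z\ge0$ and $F(z)\ge0$. Its duality gap is

$$g(z)=z\cdot F(z)=b\cdot z=v_0-w_0,$$

where $0$ denotes a player's first information set. The *profile of $z$* normalizes $x$ and $y$ at each information set, playing uniformly where the sum is zero.

Let $m\le2n$ be the dimension of $z$. We regard $M$ as a sum of $L$ *terms*, with $m\le L\le6N$. Term $k$ places $\pm c_k$, where $c_k>0$, in row $i(k)$ and column $j(k)\ne i(k)$. Terms come in mirror pairs. Each $h\in Z$ gives a pair with $c_k=\pi_c(h)u(h)$. Each incidence of an information set with its parent sequence or with one of its own sequences gives a pair with $c_k=1$.

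**Plans.** A *plan at level $\mu$* consists of positive numbers $\lambda_i$ for the coordinates and $\tau_k$ for the terms, satisfying two conditions:

1. $\sum_{k:j(k)=j}\tau_k\le\lambda_j$ for every $j$.
2. Some *witness* $z^\circ\ge0$ has $F(z^\circ)\ge\lambda$ and $g(z^\circ)\le\mu$.

The *cost* of the plan is

$$\Lambda=\max\Big\{m,\ \max_i\frac{\mu}{\lambda_i}\Big(\sum_{k:i(k)=i}\frac{c_k^2}{\tau_k^2}\Big)^{1/2}\Big\}.\tag{1}$$

A large slack $\lambda_i$ certifies that $z_i$ is small in every good solution. Terms involving such coordinates can be sampled rarely, which lowers the cost.

**Lemma 1** *A plan at level $8$ with cost at most $64dN$, and a witness for it, can be computed in $O(N)$ time.*

Fix $\gamma=10^{-3}$. Given a plan, let $\hat z_i=z_i+\mu/(\Lambda\lambda_i)$ denote a slightly padded copy of $z$.

**Lemma 2** *Given a plan at level $\mu$ with cost $\Lambda$ and a positive probability vector $\omega\in\mathbb R^m$, the procedure Center below returns $z\ge0$ with*

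$$g(z)\le\mu/2,\qquad F_i(z)\ge\gamma\mu\,\omega_i/\hat z_i\quad\text{for all }i.\tag{2}$$

*Its expected time is $O(N+\Lambda\log^3N)$.*

Center halves the gap and distributes slack as directed by $\omega$. To make the next plan cheap, we choose $\omega$ from the square roots of the *flows*

$$f_k=c_k\hat z_{i(k)}\hat z_{j(k)},\qquad f(i)=\sum_{k:i(k)=i}f_k .$$

Up to a small total excess, flows are bounded by twice the probabilities of play.

**Lemma 3** *Let $z$ be feasible with profile $\sigma$. Then $\mathrm{gap}(\sigma)\le g(z)$. If $g(z)\le\mu/2$ and $\hat z$ is formed from a plan at level $\mu$, then*

$$\sum_k\sqrt{f_k}=O\big(\sqrt{N(\sigma)+\mu dN}\big),\qquad\sum_i\sqrt{f(i)}=O\big(\sqrt{n(\sigma)+\mu dn}\big).$$

The flows depend on $\omega$, and $\omega$ should depend on the flows. Algorithm 1 resolves this by alternating between them for $R=\lceil\log_2L\rceil$ rounds and averaging.

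> **Algorithm 1: Square-Root Sampling**
>
> 1. Set $\mu\leftarrow8$. Let $(\lambda,\tau)$ and $z$ be the plan and witness of Lemma 1.
> 2. If $\mu\le\varepsilon$, return the profile of $z$.
> 3. Set $\alpha_k\leftarrow1/L$ for every term and $\chi_i\leftarrow1/m$ for every coordinate.
> 4. For $\nu=1,\dots,R$:
>    - set $\omega_j\leftarrow\frac12\big(\chi_j+\sum_{k:j(k)=j}\alpha_k\big)$;
>    - set $z^\nu\leftarrow\mathrm{Center}(\lambda,\tau,\mu,\omega)$ and $\tau^\nu_k\leftarrow\gamma\mu\alpha_k/(2\hat z^\nu_{j(k)})$;
>    - using the flows of $z^\nu$, set $\alpha_k\propto\sqrt{f_k}$ and $\chi_i\propto\sqrt{f(i)}$, each normalized to sum to one.
> 5. Set $z\leftarrow\frac1R\sum_\nu z^\nu$, $\ \lambda\leftarrow F(z)$, $\ \tau\leftarrow\frac1R\sum_\nu\tau^\nu$ and $\mu\leftarrow\mu/2$. Go to step 2.

**Lemma 4** *Suppose $\sum_k\sqrt{f_k}\le H$ and $\sum_i\sqrt{f(i)}\le S$ in every round of a phase at level $\mu$. Then step 5 produces a plan at level $\mu/2$, with witness $z$ and cost at most $\max\{m,\,8HS/(\gamma^2\mu)\}$.*

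**The sampling procedure.** Center uses the variables $\xi_i=\lambda_iz_i/\mu$ and the map

$$\tilde F_i(\xi)=\frac{F_i(z)}{\lambda_i}=\tilde b_i+\sum_{k:i(k)=i}\tilde c_k\,\xi_{j(k)},\qquad\tilde c_k=\pm\frac{\mu c_k}{\lambda_{i(k)}\lambda_{j(k)}} .$$

Put $q_k=\tau_k/\lambda_{j(k)}$ and $p_k=(\tilde c_k/(\Lambda q_k))^2$. By the definition of a plan and by (1), the $q_k$ sum to at most one in each column and the $p_k$ sum to at most one in each row. Moreover,

$$|\tilde c_k|=\Lambda q_k\sqrt{p_k}\le\Lambda q_k.\tag{3}$$

Each term $k$ stores an old copy $\zeta_k$ of its column variable. Each coordinate has a *posted* value $\xi'_i$ that approximates $\xi_i$. Let $B=\lceil C\ln(2m)\rceil$ for a large absolute constant $C$, let $T=\lceil2000\Lambda B^2\rceil$, and let $\theta=B/T$.

> **Algorithm 2: Center**
>
> Set every $\xi_i$, $\xi'_i$ and $\zeta_k$ to $1/m$. For $t=1,\dots,T$:
>
> 1. Abort if $\sum_i\xi'_i+\sum_kq_k\zeta_k>80B$.
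> 2. *Drift.* For every $i$, let
> $$\kappa_i=4\gamma+\frac{2\gamma\omega_i}{\xi'_i+1/\Lambda},\qquad G_i=\tilde b_i+\sum_{k:i(k)=i}\tilde c_k\zeta_k-\kappa_i,$$
> and set $\xi_i\leftarrow\xi_ie^{-\theta G_i}$. Call the result $\xi^t$.
> 3. *Sample.* Draw at most one term. Term $k$, with row $i$ and column $j$, has probability $P_k=8\theta\Lambda(p_k\xi'_i+q_k\xi'_j+q_k\zeta_k)$. If it is drawn:
>    - let $\beta=\theta\tilde c_k(\xi_j-\zeta_k)/P_k$ and set $\xi_i\leftarrow\xi_i/(1+\beta)$;
>    - replace both $\xi_j$ and $\zeta_k$ by $(\xi_j\zeta_k^{q_k})^{1/(1+q_k)}$.
> 4. *Post.* Set $\xi'_i\leftarrow\xi_i$ for the coordinates changed in step 3 and for those with $|\ln(\xi'_i/\xi_i)|>1/4$.
>
> Let $z$ correspond to $\bar\xi=\frac1T\sum_t\xi^t$. If the attempt aborted or $z$ fails (2), start again. Otherwise return $z$.

The drift is applied lazily. The last update in step 3 moves a variable and its stored copy to a common value, and the resulting drop in a potential pays for the variance of that same sample.

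Several ingredients come from earlier work. Storing one value per term follows SAGA [6] and resembles the baselines of variance-reduced MCCFR [21]. Sampling from a sum of current and stored values is due to Carmon et al. [4]. The analysis of the update $1/(1+\beta)$ follows that of implicit exploration [20]. Adapting weights along a central path follows Lee and Sidford [18], and the telescoping average behind Lemma 4 is borrowed from John ellipsoid computation [5]. Lemma 1 uses a balanced strategy as in [1, 8].

## 5 Examples

**A small core.** Suppose only $N'$ histories avoid all actions of gap at least $\delta$. Theorem 3 gives time $\tilde O(dN/\delta+dN'/\varepsilon)$. This is the saving that AS was designed to obtain, and SRS obtains it without knowing $\delta$ or the core.

**Actions of varying quality.** No sharp division into good and bad actions is needed. Consider a $K\times K$ matrix game in which, for every $\delta$, each player has at most $K_0+K\delta$ actions of gap at most $\delta$. Using $1/(\delta_0+\varepsilon)=\int_{\delta_0}^\infty(\delta+\varepsilon)^{-2}d\delta$, the two sums in Theorem 3 are $O(K^2+K_0^2/\varepsilon)$ and $\tilde O(K+K_0/\varepsilon)$. After bounding the cross terms by AM–GM, the time is

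$$\tilde O\big(K^2+K_0^{3/2}/\varepsilon\big).$$

This is the input size plus the bound of Theorem 1 for a $K_0\times K_0$ game. For $K_0=\sqrt K$ and $\varepsilon=1/K$, it is $\tilde O(K^2)$. Theorem 1 gives $\tilde O(K^{5/2})$ and plain sampling gives $\tilde O(K^3)$.

**Rare situations.** Theorem 2 also helps when there are no poor actions. Suppose chance publicly selects the $j$th of many subgames with probability proportional to $j^{-2}$, and each subgame has $N_0$ histories and $n_0$ sequences. Every profile has $N(\sigma)=\tilde O(dN_0)$ and $n(\sigma)=\tilde O(dn_0)$. The time is therefore $\tilde O(dN+d\sqrt{N_0n_0}/\varepsilon)$.

## 6 Conclusion

We have shown that two-player zero-sum games with perfect recall can be solved at rate $1/\varepsilon$, at a cost determined by the effective size of near-equilibrium play plus $\tilde O(dN)$. This establishes the principle behind AS, though for a different algorithm.

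SRS reads the whole tree, stores $O(N)$ numbers where CFR stores $O(n)$, and is not a no-regret learner. Its constants are large, and we have neither implemented it nor analysed rounding errors. We prove no matching lower bound. A natural next step is to obtain the same guarantee with the memory of CFR.

## Supplementary Material

### A Basic identities

Skew-symmetry of $M$ gives, for all $z,z'$,

$$z\cdot F(z')+z'\cdot F(z)=g(z)+g(z').\tag{4}$$

For strategies $x',y'$, telescoping gives

$$\sum_sx'_sF_{x_s}(z)=v_0-x'^\top Qy,\qquad\sum_sy'_sF_{y_s}(z)=x^\top Qy'-w_0.\tag{5}$$

Fix a strategy $x'$ of player 1. For player 2's information sets and sequences, put

$$r_J=\sum_{h\in J}\pi_c(h)x'_{s_1(h)},\qquad\rho_s=\sum_{h\in Z:\,s_2(h)=s}\pi_c(h)x'_{s_1(h)}.$$

Then $r_0=1$. After player 2 plays $s=(J,a)$, the game either ends without another move of hers or reaches exactly one member of $\mathrm{ch}(s)$. Together with $u\in[1,2]$, this gives

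$$r_J=\rho_s+\sum_{J'\in\mathrm{ch}(s)}r_{J'},\qquad\rho_s\le(Q^\top x')_s\le2\rho_s.\tag{6}$$

Extend an equilibrium $(x^*,y^*)$ to a vector $z^*$ by computing best-response values from the bottom up:

$$v^*_I=\max_a\Big[(Qy^*)_{Ia}+\sum_{I'\in\mathrm{ch}(I,a)}v^*_{I'}\Big],\qquad w^*_J=\min_a\Big[(Q^\top x^*)_{Ja}+\sum_{J'\in\mathrm{ch}(J,a)}w^*_{J'}\Big].$$

Then $z^*$ is feasible and $g(z^*)=0$. Also $F_v(z^*)=F_w(z^*)=0$, so $F_i(z^*)=0$ wherever $b_i\ne0$.

Now fix a plan. The scaled map $\tilde F$ again has a skew-symmetric linear part, and (4) holds for it with $\tilde g(\xi)=\xi\cdot\tilde F(\xi)=g(z)/\mu$. Write $|\cdot|$ for the $\ell_1$ norm. Let $\xi^\circ$ and $\xi^*$ be the scaled witness and the scaled $z^*$. We claim that

$$\tilde F(\xi^\circ)\ge\mathbf 1,\qquad|\xi^\circ|\le\tilde g(\xi^\circ)\le1,\qquad|\xi^*|\le1,\qquad|\tilde b|\le\Lambda.\tag{7}$$

The first two statements follow from the definition of a witness. By (4), every feasible $\xi$ satisfies

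$$|\xi|\le\xi\cdot\tilde F(\xi^\circ)\le1+\tilde g(\xi),\tag{8}$$

which gives the third. Finally, $\tilde F(\xi^*)$ vanishes on the support of $\tilde b$, so (3) gives $|\tilde b|\le\sum_k|\tilde c_k|\xi^*_{j(k)}\le\Lambda$.

### B Proof of Lemma 1

For a sequence $s$ of player 1, let $N^s\ge1$ be the number of histories with $s_1(h)=s$. Let $\Omega_s$ be the sum of these numbers over $s$ and all sequences below it. Let $x^{\rm bal}$ be the strategy that plays $a$ at $I$ with probability proportional to $\Omega_{Ia}$.

For any strategy $x'$, upward induction shows that the sum of $N^{s'}x'_{s'}/x^{\rm bal}_{s'}$ over sequences $s'$ at or below $s$ equals $\Omega_sx'_s/x^{\rm bal}_s$. In particular,

$$\sum_sN^sx'_s/x^{\rm bal}_s\le N.\tag{9}$$

Let $r,\rho$ be the quantities in (6) for $x^{\rm bal}$. Call the coordinates of $x,w$ *primal* and those of $y,v$ *dual*. Every term joins one coordinate of each kind. On primal coordinates, set $\psi_{x_s}=x^{\rm bal}_s$ and $\psi_{w_J}=r_J$. Let $\deg(i)$ be the number of terms in row $i$. We construct $z\ge0$ such that

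$$F_i(z)\ge\frac{\deg(i)}{N\psi_i}\ \ (i\text{ primal}),\qquad F_i(z)\ge\frac1{8d}\sum_{k:i(k)=i}c_k\psi_{j(k)}\ \ (i\text{ dual}).\tag{10}$$

**Dual rows.** Set $x_{Ia}=(1-\frac{d_I}{2d})x^{\rm bal}_{Ia}$ and $w_J=\frac{d_J}{4d}r_J$. Then $F_{v_I}=x^{\rm bal}_{\mathrm{par}(I)}/(2d)$, while the corresponding sum in (10) is at most $2x^{\rm bal}_{\mathrm{par}(I)}$.

For $s=(J,a)$, equation (6) and $x\ge x^{\rm bal}/2$ give

$$F_{y_s}=(Q^\top x)_s-\frac{d_J}{4d}\rho_s+\frac1{4d}\sum_{J'\in\mathrm{ch}(s)}r_{J'}\ \ge\ \frac1{4d}\Big[(Q^\top x^{\rm bal})_s+\sum_{J'\in\mathrm{ch}(s)}r_{J'}\Big].$$

The sum in (10) is the bracket plus $r_J$, which is at most twice the bracket.

**Primal rows.** Choose $y$ from the top down, splitting equally among actions, so that $F_{w_J}=\deg(w_J)/(Nr_J)$. Then choose $v$ from the bottom up, as small as possible subject to (10). This gives

$$v_0=\max_{x'}\Big[x'^\top Qy+\sum_s\frac{\deg(x_s)\,x'_s}{Nx^{\rm bal}_s}\Big].$$

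Since $\deg(x_s)\le1+N^s\le2N^s$, the sum is at most $2$ by (9). Let $r',\rho'$ be the quantities in (6) for $x'$. Then

$$x'^\top Qy\le2\sum_s\rho'_sy_s=2\Big(1+\sum_Jr'_JF_{w_J}\Big).$$

We have $\deg(w_J)\le2|A(J)|$ and $r'_J/r_J\le\sum_{h\in J}x'_{s_1(h)}/x^{\rm bal}_{s_1(h)}$. Each $h\in J$ has $|A(J)|$ children with the same value of $s_1$, so (9) gives $\sum_Jr'_JF_{w_J}\le2$. Hence $g(z)\le v_0\le8$.

**The plan.** Set $\lambda=F(z)$. Set $\tau_k=1/(N\psi_{j(k)})$ if $j(k)$ is primal, and $\tau_k=c_k\psi_{i(k)}/(8d)$ otherwise. By (10) and the mirror pairing, this is a plan at level $8$. Again by (10), $\sum_{k:i(k)=i}c_k/\tau_k\le8dN\lambda_i$ in every row. Therefore $\Lambda\le64dN$. Each construction above takes $O(N)$ time. ∎

### C Proof of Lemma 2

We analyse one attempt. All processes are stopped if it aborts, and sums over $t$ run over the executed iterations.

**The steps are well defined.** If step 1 does not abort, then $\sum_kP_k\le16\theta\Lambda\cdot80B<1$. By (3), (7) and $\Lambda\ge m$,

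$$\theta|G|\le\theta(\Lambda+80B\Lambda+6\gamma\Lambda)\le1/4.\tag{11}$$

Thus $\xi'_i$ and $\xi^t_i$ are within a factor $e^{1/2}<2$ of each other. It follows that

$$P_k\ge4\theta\Lambda\big(p_k\xi^t_i+q_k(\xi^t_j+\zeta_k)\big),\qquad\kappa\cdot\xi^t\le4\gamma(|\xi^t|+1).\tag{12}$$

Equations (3) and (12) give $|\beta|\le1/4$, so all variables stay positive. Applying AM–GM to the lower bound on $P_k$ also gives

$$\xi^t_i\beta^2\le\frac{q_k(\xi^t_j-\zeta_k)^2}{64(\xi^t_j+\zeta_k)}\le\frac{q_k}{32}\Big(\sqrt{\xi^t_j}-\sqrt{\zeta_k}\Big)^2.\tag{13}$$

**One iteration.** Define

$$W=\sum_i\xi_i+\sum_kq_k\zeta_k,\qquad\ell_i=\ln\xi_i+\sum_{k:j(k)=i}q_k\ln\zeta_k,\qquad\phi^t=\tilde F(\xi^t)-\kappa,$$

where $\kappa$ is the vector used in iteration $t$. Let $\beta_i=\beta$ if a term in row $i$ is drawn, and $\beta_i=0$ otherwise. Write $\mathbb E_t$ for expectation given the preceding iterations, which determine $\xi^t$ and $\phi^t$. Then

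$$\theta G_i+\mathbb E_t\beta_i=\theta\phi^t_i.$$

The drift changes $W$ by $\sum_i\xi^t_i(1-e^{\theta G_i})\le-\theta G\cdot\xi^t$. Division by $1+\beta$ changes it by at most $-\xi^t_i\beta+2\xi^t_i\beta^2$.

For the last update we use a refinement of Young's inequality [15]. For positive scalars $\xi,\zeta$ and $0<q\le1$, weighted AM–GM gives

$$(1+q)(\xi\zeta^q)^{1/(1+q)}\le(1-q)\xi+2q\sqrt{\xi\zeta}=\xi+q\zeta-q(\sqrt\xi-\sqrt\zeta)^2.$$

By (13), that update therefore lowers $W$ by at least $2\xi^t_i\beta^2$. It leaves every $\ell_i$ unchanged, so over the whole iteration $\Delta\ell_i=-\theta G_i-\ln(1+\beta_i)$. We conclude that

$$\mathbb E_t\Delta W\le-\theta\,\phi^t\cdot\xi^t,\qquad\mathbb E_te^{-\Delta\ell_i}=e^{\theta G_i}(1+\mathbb E_t\beta_i)\le e^{\theta\phi^t_i}.\tag{14}$$

**Aborting is unlikely.** Let $\Phi=W-\xi^\circ\cdot\ell$. Since $\ln x\le x/2$, we have $\ell_i\le W/2$, and hence $\Phi\ge W/2$ by (7). Initially $W\le2$ and $\ell_i\ge-2\ln m$, so $\Phi\le B$ when $C$ is large.

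By (14) and Jensen's inequality, $\mathbb E_t\Delta\Phi\le-\theta\phi^t\cdot(\xi^t-\xi^\circ)$. Skew-symmetry and (7) give

$$\tilde F(\xi^t)\cdot(\xi^t-\xi^\circ)=\tilde F(\xi^\circ)\cdot(\xi^t-\xi^\circ)\ge|\xi^t|-1.$$

With (12) and $\kappa\cdot\xi^\circ\ge0$, this yields $\mathbb E_t\Delta\Phi\le\theta(2-|\xi^t|/2)$. Therefore

$$\Phi_t+\frac\theta2\sum_{t'\le t}|\xi^{t'}|+2\theta(T-t)$$

is a nonnegative supermartingale with initial value at most $3B$. An abort requires $W>80e^{-1/4}B>60B$, and so $\Phi>30B$. By the maximal inequality, it has probability at most $1/10$. We also obtain

$$\mathbb EW_{\rm end}\le6B,\qquad\mathbb E\,\theta\sum_t|\xi^t|\le6B.\tag{15}$$

**The slacks.** By (14), the variable $Y_i=\exp\big(\ell_i^{\rm start}-\ell_i^{\rm end}-\theta\sum_t\phi^t_i\big)$ has mean at most one. The weights in $\ell_i$ sum to a number in $[1,2]$, so concavity of the logarithm gives $\ell_i\le2\ln(1+W)$. Let

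$$V=\max\Big\{0,\ \max_i\Big(-\theta\sum_t\phi^t_i\Big)\Big\}.$$

Then $V\le\ln(1+\sum_iY_i)+2\ln(1+W_{\rm end})+2\ln m$. For $C$ large enough,

$$\mathbb EV\le\ln(1+m)+2\ln(1+6B)+2\ln m\le\gamma B/10,$$

and also $\gamma B\ge2$. By Markov's inequality, $V\le\gamma B$ except with probability $1/10$.

**The duality gap.** Let $\Gamma=\theta\sum_t\tilde g(\xi^t)+V$. By (4),

$$\tilde g(\xi^t)\ge\xi^*\cdot\tilde F(\xi^t)\ge\xi^*\cdot\phi^t.$$

Since $|\xi^*|\le1$, this shows $\Gamma\ge0$. Next, $\phi^t\cdot\xi^t=\tilde g(\xi^t)-\kappa\cdot\xi^t$. Summing the first inequality in (14) and using (12) and (15), we get

$$\mathbb E\Gamma\le2+4\gamma(6B+B)+\mathbb EV\le30\gamma B.$$

Thus $\Gamma\le B/2$ except with probability $60\gamma<1/10$.

**Success.** With probability at least $7/10$, there is no abort, $V\le\gamma B$ and $\Gamma\le B/2$. In that case $\tilde g(\bar\xi)\le1/2$, because $\tilde g$ is linear and $\theta T=B$. Also, by Jensen's inequality,

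$$\tilde F_i(\bar\xi)\ge4\gamma-\frac VB+\frac1T\sum_t\frac{2\gamma\omega_i}{2\xi^t_i+1/\Lambda}\ge\frac{\gamma\omega_i}{\bar\xi_i+1/\Lambda}.$$

Undoing the scaling gives (2). Checking (2) takes $O(N)$ time, and the expected number of attempts is at most $10/7$.

**Implementation.** The quantity $G_i$ changes only when $\xi'_i$ is posted or a term in row $i$ is drawn, and each change takes $O(1)$ time. Between events that affect $G_i$ or $\xi_i$, the coordinate $\xi_i$ follows a geometric progression. Its current value and its running sum therefore have closed forms.

A priority queue records when drift will next force each coordinate to be posted. Each such posting requires a drift of more than $1/4$ in $\ln\xi_i$ since the previous posting. By (11), there are at most $T$ of them in total.

We keep the values $\xi'_i$ and $q_k\zeta_k$ in binary sum trees. The distribution $P$ is a mixture of three parts, with the remaining probability assigned to drawing nothing:

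- choose a row in proportion to $\xi'_i$, then a term in it with probability $p_k$;
- choose a column in proportion to $\xi'_j$, then a term in it with probability $q_k$;
- choose a term in proportion to $q_k\zeta_k$.

After $O(N)$ preprocessing, each draw or update takes $O(\log N)$ time. An attempt therefore takes $O(N+T\log N)=O(N+\Lambda\log^3N)$ time. ∎

### D Proof of Lemma 3

Let $(x^\sigma,y^\sigma)$ be the sequence form of $\sigma$, and write $g=g(z)$. Since $F_v\ge0$ and $F_w\ge0$, downward induction gives $x\le x^\sigma$ and $y^\sigma\le y$. As $Q\ge0$, equation (5) shows that all strategies $x',y'$ satisfy

$$x'^\top Qy^\sigma\le x'^\top Qy\le v_0,\qquad(x^\sigma)^\top Qy'\ge x^\top Qy'\ge w_0.$$

This proves $\mathrm{gap}(\sigma)\le g$. With $D=y-y^\sigma\ge0$, it also gives

$$(x^\sigma)^\top QD\le g,\qquad v_0-(x^\sigma)^\top Qy^\sigma\le g.\tag{16}$$

Assign a probability $\pi_k$ to each term:

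- $\pi^\sigma(h)$ for a term arising from $h\in Z$;
- $\pi^\sigma(I,a)$ for a term joining $I$ to $(I,a)$;
- $\pi^\sigma(I)$ for a term joining $I$ to $\mathrm{par}(I)$.

We show that $f_k\le2\pi_k+e_k$ for some $e_k\ge0$ with $\sum_ke_k=O(\mu d)$. We first bound $c_kz_{i(k)}z_{j(k)}$, counting each mirror pair once.

**Payoff terms.** Here $c_kx_sy_{s'}\le2\pi_k+c_kx^\sigma_sD_{s'}$. By (16), the total excess is at most $g$.

**Terms containing $v$.** Define $\bar v$ by

$$\bar v_I=\sum_a\sigma(I,a)\Big[(Qy^\sigma)_{Ia}+\sum_{I'\in\mathrm{ch}(I,a)}\bar v_{I'}\Big].$$

This is the counterfactual value under $\sigma$, so $\bar v_I\le2\pi^\sigma_-(I)$. By feasibility and $y\ge y^\sigma$, the vector $v$ satisfies the same relation with $\ge$ in place of equality. Hence $v\ge\bar v$, and the quantity

$$\sum_{I:\,d_I=l}x^\sigma_{\mathrm{par}(I)}(v_I-\bar v_I)$$

is nonincreasing in $l$. At $l=1$ it is at most $g$, by (16). Each term satisfies $v_Ix_s\le2\pi_k+(v_I-\bar v_I)x^\sigma_s$. The values $x^\sigma_s$ over the sequences incident to $I$ sum to at most $2x^\sigma_{\mathrm{par}(I)}$. The total excess is therefore at most $2dg$.

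**Terms containing $w$.** Take $r,\rho$ in (6) for $x^\sigma$, so that $r_J=\pi^\sigma_-(J)$. Feasibility and upward induction give $w_J\le2r_J$. Thus $w_Jy_s\le2\pi_k+2r_JD_s$.

Since $F_w\ge0$, we have $D_{\mathrm{par}(J)}\le\sum_aD_{Ja}$. The excess at $J$ is therefore at most $4r_J\sum_aD_{Ja}$. The same inequality, (6) and upward induction give

$$r_J\sum_aD_{Ja}\le\sum_{s\text{ at or below }J}\rho_sD_s.$$

Summed over all $J$ with a fixed $d_J$, the right-hand side is at most $(x^\sigma)^\top QD\le g$. The total excess is at most $4dg$.

**Padding.** In scaled variables,

$$f_k=\mu|\tilde c_k|\big(\xi_{i(k)}+1/\Lambda\big)\big(\xi_{j(k)}+1/\Lambda\big).$$

By (3) and the mirror pairing, the padding adds at most $\mu(2|\xi|+m/\Lambda)$ in total. By (8), this is at most $4\mu$. Altogether, $\sum_ke_k\le14dg+4\mu=O(\mu d)$.

**Summing.** We have $\pi^\sigma(I,a)=\sum_{h\in I}\pi^\sigma(ha)$ and $\pi^\sigma(I)=\sum_{h\in I}\pi^\sigma(h)$. Subadditivity of the square root then gives $\sum_k\sqrt{\pi_k}\le6\sqrt{N(\sigma)}$. By Cauchy–Schwarz, $\sum_k\sqrt{e_k}=O(\sqrt{L\mu d})$. This proves the first bound.

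The $\pi_k$ in the row of a sequence $s$ sum to at most $2\pi^\sigma(s)$. Those in the row of an information set $I$ sum to at most $2\pi^\sigma(I)=2\sum_a\pi^\sigma(I,a)$. Subadditivity, together with Cauchy–Schwarz applied to the excess in the $m\le2n$ rows, proves the second bound. ∎

### E Proof of Lemma 4

Let $\alpha^\nu,\chi^\nu$ be the weights used in round $\nu$, let $f^\nu$ be the flows of that round, and let $(\lambda^+,\tau^+)$ be the result of step 5. By (2),

$$F_j(z^\nu)\ge\frac{\gamma\mu\chi^\nu_j}{2\hat z^\nu_j}+\sum_{k:j(k)=j}\tau^\nu_k.$$

Since $F$ is affine and $g$ is linear, averaging shows that $(\lambda^+,\tau^+)$ is a plan at level $\mu/2$ with witness $z$.

Write $\mathrm{GM}$ for the geometric mean over $\nu=1,\dots,R$. We have $\alpha^1_k=1/L$, $\ \alpha^{R+1}_k\le1$ and $L^{1/R}\le2$. Therefore

$$\mathrm{GM}(\alpha^\nu_k)\ge\tfrac12\,\mathrm{GM}(\alpha^{\nu+1}_k)\ge\frac{\mathrm{GM}\big(\sqrt{f^\nu_k}\big)}{2H}.$$

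Since $m\le L$, the same argument gives $\mathrm{GM}(\chi^\nu_i)\ge\mathrm{GM}\big(\sqrt{f^\nu(i)}\big)/(2S)$. For a term $k$ with row $i$ and column $j$, AM–GM now yields

$$\tau^+_k\ge\frac{\gamma\mu}{4H}\,\mathrm{GM}\Big(\frac{\sqrt{f^\nu_k}}{\hat z^\nu_j}\Big),\qquad\lambda^+_i\ge\frac{\gamma\mu}{4S}\,\mathrm{GM}\Big(\frac{\sqrt{f^\nu(i)}}{\hat z^\nu_i}\Big).$$

Using $f^\nu_k=c_k\hat z^\nu_i\hat z^\nu_j$, we obtain

$$\Big(\frac{c_k}{\lambda^+_i\tau^+_k}\Big)^2\le\Big(\frac{16HS}{\gamma^2\mu^2}\Big)^2\mathrm{GM}\Big(\frac{f^\nu_k}{f^\nu(i)}\Big).$$

By AM–GM again, these geometric means sum to at most one over the terms of row $i$. Substituting into (1) at level $\mu/2$ proves the lemma. ∎

### F Proofs of Theorems 2 and 3

**Theorem 2.** By Lemmas 1 and 4, whenever step 2 is reached, $z$ is feasible and $g(z)\le\mu$. By Lemma 3, the returned profile is an $\varepsilon$-equilibrium.

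Consider a phase at level $\mu\in(\varepsilon,8]$, and put $\eta=\min\{\mu,1\}$. Then $\eta\in[\varepsilon,1]$ and $\eta\le\mu\le8\eta$. The profile of every $z^\nu$ has gap at most $\eta$. By Lemma 3, we may take $H=O(\sqrt{N_\eta})$ and $S=O(\sqrt{n_\eta})$ in Lemma 4. Whatever the random choices, the next plan therefore has cost $O(n+\sqrt{N_\eta n_\eta}/\eta)$. The first plan has cost $O(dN)$.

There are $O(\log(8/\varepsilon))$ phases, each making $O(\log N)$ calls to Center. Lemma 2 now gives the time bound. The averages in step 5 can be accumulated as they are computed, so $O(N)$ memory suffices. ∎

**Theorem 3.** Build $z^*$ from $\sigma^*$ as in Section A. The numerator of $\delta(s)$ is the coordinate of $F(z^*)$ belonging to $s$. For any profile $\sigma=(x,y)$, equation (5) therefore gives

$$\sum_s\pi^\sigma(s)\delta(s)\le\sum_sx_sF_{x_s}(z^*)+\sum_sy_sF_{y_s}(z^*)=(x^*)^\top Qy-x^\top Qy^*\le\mathrm{gap}(\sigma).$$

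The equality is a form of the regret decomposition of Gibson et al. [11, Theorem 4].

A play passes through at most $d+1$ histories. For each of them, $\delta(h)$ is at most the sum of the gaps along the play. So if $\mathrm{gap}(\sigma)\le\eta$, then

$$\sum_s\pi^\sigma(s)\big(\bar\delta(s)+\eta\big)\le\sum_h\pi^\sigma(h)\big(\delta(h)+\eta\big)\le2(d+1)\eta.$$

For $\eta\ge\varepsilon$, Cauchy–Schwarz gives

$$N(\sigma)\le2(d+1)\eta\sum_h\frac1{\delta(h)+\varepsilon},\qquad n(\sigma)\le2(d+1)\eta\sum_s\frac1{\bar\delta(s)+\varepsilon}.$$

Every summand is at least $1/2$, so $N_\eta$ and $n_\eta$ satisfy the same bounds up to constant factors. Theorem 2 now gives the first bound.

For the second bound, assign to each $s=(I,a)$ a history $ha$ attaining $\bar\delta(s)$. These histories are distinct, so the sum over sequences is at most the sum over histories. That sum is also at least $N/2$, so it absorbs the term $dN$. ∎
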